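\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Universal Persistency of Excitation with Polynomial Bounds\\ for Shallow Step and ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that every controllable linear reference system with $n\geq2$ states has one bounded input that excites all single hidden-layer step and ReLU networks. For a network with $N$ nodes, the supremum and mean-square norms on the unit ball are bounded by the corresponding norms along any window of the trajectory of length $T_N=O(n^3N^2\log^2(2N))$. The constants are polynomial in $n$, $N$ and a steering constant of the system, and they do not depend on the weights. The bounds persist for trajectories of bounded speed with inverse-polynomial tracking error. When the activation hyperplanes meet the ball and are separated, we obtain persistency of excitation for both the output weights and the hidden ReLU weights, with the optimal power of the separation. The results follow from a geometric crossing criterion. No weight-independent bound of this kind holds for finitely many samples, or for two hidden layers along a curve of finite length. We apply the bounds to model reference adaptive control with unknown hidden weights and approximation error.
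\end{abstract}

\section{Introduction}

Whether an adaptive controller learns its plant is decided by persistency of excitation. For a bounded regressor $\phi_t$, this property is equivalent to uniform asymptotic stability of the parameter error dynamics $\dot{\tilde\theta}_t=-\phi_t\phi_t^\top\tilde\theta_t$ \cite{morgan,anderson}. A designer chooses the reference input and has only indirect control of the regressor. The practical question is therefore which input to apply before the plant is known, and for how long. For linear plants, the sufficient richness theorem \cite{boyd} identifies the inputs that work.

Neural network models make the question harder, because the regressor depends on hidden weights that are unknown or are being adapted. Convergence results that adapt all layers assume an excitation or identifiability condition on the network Jacobian \cite{patil,hart}. For radial basis functions with known centers, it suffices to spend enough time near each center \cite{kurdila}. Visiting every part of an $n$-dimensional region, however, takes time exponential in $n$.

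Several works study which data determine a ReLU network. In \cite{yang}, exciting inputs are designed from given weights and yield local observability. In \cite{xia} it is proven that no finite sample identifies all shallow ReLU networks of a given width, and a sample is built for each given network with distinct hyperplanes. The restricted isometry property of \cite{goessmann} holds for random samples under normalization assumptions on the parameter set. In \cite{chen}, queries are used to learn shallow networks in polynomial time, to additive accuracy in the Gaussian mean-square norm. For deeper networks, uniform accuracy can require exponentially many samples \cite{berner}.

The closest work, and our starting point, is that of Lekang and Lamperski \cite{lekang}. For a fixed step or ReLU layer, they ask that the state cross every activation hyperplane in each time window, and only at nondegenerate borders, with an added rank condition for ReLUs. These conditions refer to known hidden weights and to the closed-loop trajectory, and they give no value for the excitation level. The case of a nonlinearity that is only approximated by the network is left there as future work.

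Our primary contribution is a single reference input that works for all hidden weights and all widths, with polynomial window length and polynomial constants. The error between two networks along one window bounds their error on the whole unit ball, linearly and in the supremum norm. This holds although the window comes close to only an exponentially small fraction of the ball when $n$ is large and the other parameters are polynomial in $n$. No bound on the weights, separation of the hyperplanes, or genericity is assumed. To our knowledge, no weight-independent bound of this kind was known for any curve of finite length in dimension $n\geq2$, even without control of the constant. The input comes from a probabilistic construction, and our exponents are large. We do not give an efficient algorithm for fitting hidden weights.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:setup} defines the networks and the crossing geometry. Section~\ref{sec:theory} states the main results and their limits. Section~\ref{sec:mrac} treats model reference adaptive control (MRAC), and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

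\section{Notation}\label{sec:notation}

Throughout, $n\geq2$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For an affine function $g(x)=a^\top x+b$ we put $\|g\|=(\|a\|^2+b^2)^{1/2}$. Time is written as a subscript, $[k]=\{1,\dots,k\}$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. The closed ball of radius $R$ about the origin is $\Bc_R$, and $\Bc=\Bc_1$ is the region on which a model is to be learned. The norms $\|f\|_{L^\infty}$ and $\|f\|_{L^2}$ refer to the uniform probability measure on $\Bc$. The one- and two-dimensional marginal densities of this measure are at most $\sqrt n$ and $n$. A hyperplane is always written $H=\{\ell=0\}$, where $\ell(x)=w^\top x+b$ and $\|w\|=1$.

\section{Setup}\label{sec:setup}

\subsection{Step and ReLU Networks}

Let $\sigma_s(y)=\mathbf 1[y>0]$ be the step and $\sigma_r(y)=y\,\sigma_s(y)$ the ReLU. Given hyperplanes $H_i=\{\ell_i=0\}$ for $i\in[N]$, define the regressors
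\[
\phi^s(x)=\big(\sigma_s(\ell_i(x))\big)_{i\in[N]},\qquad
\phi^r(x)=\big(\sigma_r(\ell_i(x))\big)_{i\in[N]},\qquad
\psi(x)=\phi^s(x)\otimes\begin{bmatrix}x\\1\end{bmatrix}.
\]
A step or ReLU network with $N$ nodes is a function $v^\top\phi^s$ or $v^\top\phi^r$. By homogeneity, the normalization $\|w_i\|=1$ loses nothing for $w_i\neq0$. If the magnitudes of the output weights are instead absorbed into the hidden layer, then $\psi$ is, up to signs, the gradient of a ReLU network with respect to all its weights and biases.

We treat these cases together. Let $\Fc_N$ be the set of all functions
\begin{equation}\label{eq:class}
f(x)=g_0(x)+\sum_{i=1}^N g_i(x)\,\sigma_s(\ell_i(x)),
\end{equation}
where the affine functions $g_i$ and the hyperplanes are arbitrary. We call $g_i$ the \emph{jump} across $H_i$. The difference of two networks with $N$ nodes belongs to $\Fc_{2N}$.

\subsection{Persistency of Excitation}

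A bounded regressor $\phi(x_t)$ is \emph{persistently exciting} with window $T$ and level $\alpha>0$ if
\begin{equation}\label{eq:PE}
\int_\tau^{\tau+T}(v^\top\phi(x_t))^2\dt\geq\alpha\|v\|^2\qquad\text{for all $v$ and all $\tau\geq0$.}
\end{equation}
No level can hold for all hidden weights, since two nodes may nearly coincide. The weight-independent form of \eqref{eq:PE} measures the function in place of its coefficients. On a time window $I$, we ask that
\begin{align}
\|f\|_{L^\infty}&\leq K_\infty\,\sup_{t\in I}|f(x_t)| &&\text{for all } f\in\Fc_N,\label{eq:sup}\\
\|f\|_{L^2}^2&\leq K_2\int_I f(x_t)^2\dt &&\text{for all } f\in\Fc_N.\label{eq:L2}
\end{align}
Inequality \eqref{eq:L2} says that, for every hidden layer, the Gramian along the trajectory dominates $1/K_2$ times the Gramian of the whole ball.

\subsection{Crossing Geometry}

Let $x_t$ be continuous on a compact interval $I$. A \emph{gate of depth $h>0$} in a hyperplane $H=\{\ell=0\}$ consists of a center $q\in H$, radii $\zeta,\eta$ with $h\leq\zeta\leq\eta/4\leq1/4$, and a finite set $P\subset H$ within distance $\eta/4$ of $q$, such that:
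\begin{itemize}
\item[(G1)] for each $p\in P$ there is a subinterval of $I$, called the \emph{pass} at $p$, on which $\|x_t-p\|\leq\zeta$ and $\ell(x_t)$ takes both values $h$ and $-h$;
\item[(G2)] for each unit vector $u$ parallel to $H$ there are $p,p'\in P$ with $u^\top(p-p')\geq4\zeta$.
\end{itemize}
So a gate is a small patch of $H$ that is crossed at points spanning $H$. The \emph{ball of the gate} is the open ball of radius $\eta$ about $q$.

Let $R\geq1$. The trajectory is \emph{$(N,h,R)$-rich on $I$} if the following holds. For every hyperplane $H$ that meets $\Bc_2$, and every family of at most $N^2$ affine subspaces of $H$ of dimension at most $n-2$, there is a gate of depth $h$ in $H$ whose ball misses these subspaces and lies in $\Bc_R$. When $0\in H$, the ball is required to lie in $\Bc$.

This condition mentions no network, and it is preserved when $N$ or $h$ is decreased. It adapts the ideas of \cite{lekang}: avoiding the subspaces plays the role of a nondegenerate border, and (G2) plays the role of the rank condition.

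\begin{remark}
Some quantitative requirement such as the depth is needed even for one fixed node. The scalar trajectory $x_t=e^{-t}\sin t$ meets the crossing and rank conditions of \cite{lekang} for $\sigma_r(x)$ on every window of length $4\pi$. Its Gramian is positive on each window, but tends to zero as $\tau\to\infty$.
\end{remark}

\subsection{Reference System}

Consider $\dot x^r_t=A_rx^r_t+B_rr_t$ with $x_0^r=0$ and $(A_r,B_r)$ controllable. Put $E_t=e^{A_rt}$ and $G=\int_0^1E_tB_rB_r^\top E_t^\top\dt$. The input
\begin{equation}\label{eq:steer}
r_t=B_r^\top E_{1-t}^\top G^{-1}(a'-E_1a)
\end{equation}
steers $a$ to $a'$ in unit time, along a smooth path $\chi_t(a,a')$ that is linear in $(a,a')$. A \emph{steering constant} is any $\kappa\geq2$ such that, for $t\in[0,1]$ and for time derivatives of order $j=0,1,2$,
\[
\|E_t^{-1}\|\leq\kappa,\qquad \|E_t^{(j)}\|\leq\kappa,\qquad \|\chi^{(j)}_t(a,a')\|\leq\kappa(\|a\|+\|a'\|).
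\]
For $\dot x^r_t=-x^r_t+r_t$ we may take $\kappa$ independent of $n$. For weakly controllable systems it can be exponential in $n$ or larger.

\section{Theoretical Results}\label{sec:theory}

\subsection{Main Results}

The first theorem shows that richness is sufficient for excitation, and the second that one input achieves it for every width.

\begin{theorem}\label{thm:criterion}
Let $x_t$ be $(N,h,R)$-rich on $I$, and let $Q=16NR/h$. Then \eqref{eq:sup} holds with $K_\infty=Q^{13}$. If $x_t$ is also $V$-Lipschitz, then \eqref{eq:L2} holds with $K_2=\sqrt n\,VQ^{26}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:criterion}. \end{proof}

\begin{theorem}\label{thm:input}
There are absolute constants $c,c'\geq1$ with the following property. Let $(A_r,B_r)$ be controllable with steering constant $\kappa$, and put
\[
T_N=c\,n^3N^2\log^2(2N),\qquad \rho_N=(nN\kappa)^{-c},\qquad R=10\kappa\sqrt n .
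\]
There is a bounded, piecewise continuous input $r_t$, with $\|x_t^r\|,\|\dot x^r_t\|\leq2\kappa R$, such that for every $N\geq1$ and every window $I\subset[0,\infty)$ of length $T_N$, every continuous trajectory satisfying $\|x_t-x_t^r\|\leq\rho_N$ on $I$ is $(N,\rho_N,R)$-rich on $I$.

In particular, every such trajectory satisfies \eqref{eq:sup} with $K_\infty=(nN\kappa)^{c'}$. If it is $V$-Lipschitz, it satisfies \eqref{eq:L2} with $K_2=V(nN\kappa)^{c'}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:input}. \end{proof}

To pass from functions to weights, let $d(i,j)=\min_\pm\|\ell_i\pm\ell_j\|$, which is a metric on hyperplanes. For $0<\Delta\leq1$, call a hidden layer \emph{$\Delta$-separated} if all its hyperplanes meet $\Bc$ and $d(i,j)\geq\Delta$ for $i\neq j$.

\begin{corollary}\label{cor:PE}
Let $x_t$ be bounded, $V$-Lipschitz, and $(N,h,R)$-rich on every window of length $T$. Let $Q=16NR/h$. For every $\Delta$-separated layer of $N$ nodes, \eqref{eq:PE} holds for $\phi^s$ with $\alpha=\Delta/(VQ^{14})$, and for both $\phi^r$ and $\psi$ with $\alpha=\Delta^3/(VQ^{14})$.
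\end{corollary}

The statement for $\psi$ concerns the linearization in the hidden weights. The next one is global: nothing is assumed about the weights of the estimate.

\begin{corollary}\label{cor:weights}
Let $x_t$ be $V$-Lipschitz and $(2N,h,R)$-rich on $I$, and let $Q=32NR/h$. Let $f=\sum_{i=1}^Na_i\sigma_r(\ell_i)$ have a $\Delta$-separated layer, and let $\hat f=\sum_{i=1}^N\hat a_i\sigma_r(\hat\ell_i)$ be arbitrary. If
\[
\eps:=Q^7\Delta^{-3/2}\Big(V\int_I(f-\hat f)^2(x_t)\dt\Big)^{1/2}<\min_i|a_i|,
\]
then after renumbering the nodes of $\hat f$, we have $\min_\pm\|a_i\ell_i\pm\hat a_i\hat\ell_i\|\leq\eps$ for every $i$.
\end{corollary}

The sign appears because $\sigma_r(\ell)$ and $\sigma_r(-\ell)$ differ by an affine function. Both corollaries are proven in Appendix~\ref{app:criterion}.

\subsection{Proof Sketch}

A node can be detected from the change in the network across its hyperplane. This idea is used in \cite{lekang} and in network extraction \cite{rolnick,chen}. The difficulty is that hyperplanes may be arbitrarily close, with large jumps that almost cancel, so single jumps cannot be bounded. Nearby nodes are grouped for this reason in \cite{chen}. We group them at all scales at once, and measure the total jump of each cluster in a norm adapted to its scale. A gate that avoids all pairwise intersections bounds this total jump directly. There is no induction over scales, so the losses do not multiply. At any point of $\Bc$, the network is an affine function plus at most $N$ cluster jumps, each evaluated where its norm controls it.

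For Theorem~\ref{thm:input}, we choose random feasible arcs so that only $O(n)$ of them come near any subspace of codimension two. Adding small free responses to a good arc produces a gate. Counting bad directions pair by pair is familiar from the recovery of point sets from projections \cite{matousek,dym}.

\subsection{Limits of the Results}

\begin{theorem}\label{thm:limits}
Let $N\geq3$, and let $X\subset\R^n$ be compact. Suppose that $\max_\Bc|f|\leq K\max_X|f|$ for all ReLU networks with $N$ nodes, with $K<\infty$.
\begin{enumerate}
\item $X$ is infinite, and any curve with image $X$ has length at least $2\sqrt n\,(n-1)\lfloor\log_2(N/3)\rfloor$.
\item If $\Bc\not\subset X$, then $K\geq\lfloor N/3\rfloor/(n-1)$.
\item If $\Bc\not\subset X$, then some ReLU network with two hidden layers and $2n+1$ nodes vanishes on $X$ but not on $\Bc$.
\end{enumerate}
Moreover, for every continuous trajectory, $T>0$ and $0<\Delta\leq1$, there is a $\Delta$-separated layer of three nodes for which \eqref{eq:PE} forces $\alpha\leq T\Delta$ for $\phi^s$, and $\alpha\leq T\Delta^3$ for $\phi^r$ and $\psi$.
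\end{theorem}
\begin{proof} See Appendix~\ref{app:limits}. \end{proof}

A curve of finite length cannot contain $\Bc$. So at bounded speed the window must grow with $N$, and $K_\infty$ must grow at least linearly. Continuous observation and the restriction to one hidden layer are both essential, and the powers of $\Delta$ in Corollary~\ref{cor:PE} are optimal.

\section{Application to Adaptive Control}\label{sec:mrac}

\subsection{Setup}

We use the single-input MRAC setting of \cite{lavretsky,lekang}, but with an unknown, locally Lipschitz nonlinearity $F$:
\[
\dot x_t=Ax_t+B\big(u_t+F(x_t)\big).
\]
Known gains satisfy $A+BK_x^\top=A_r$ and $BK_r=B_r$, where $A_r$ is Hurwitz and $(A_r,B_r)$ is controllable. Let $P_x$ solve $P_xA_r+A_r^\top P_x=-I_n$, and let $\lambda$ be its condition number. The reference input is that of Theorem~\ref{thm:input}, and $e_t=x_t-x_t^r$.

Let $\Dc=\Bc_{2\kappa R+1}$. We assume that $|F-f^*|\leq\eps$ on $\Dc$ for some ReLU network $f^*$ with $N$ nodes, all of whose weights are unknown. Put $T=T_{2N}$, $\rho=\rho_{2N}$ and $K=(2nN\kappa)^{c'}$.

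\subsection{Learning in Closed Loop}

\begin{theorem}\label{thm:mrac}
In this setting, let $I=[\tau,\tau+T]$ with $\tau\geq0$.
\begin{enumerate}
\item Let $x_0=0$ and $u_t=K_x^\top x_t+K_rr_t-kB^\top P_xe_t$, where $k>\lambda\rho^{-2}\max_\Dc F^2$. Then $\|e_t\|\leq\rho$ for all $t$, and every ReLU network $\hat f$ with $N$ nodes satisfies
\[
\max_\Bc|\hat f-F|\leq K\max_{t\in I}|\hat f(x_t)-F(x_t)|+(K+1)\eps .
\]
\item Let $u_t=K_x^\top x_t+K_rr_t-\hat f_t(x_t)$, where $\hat f_t$ is a ReLU network with $N$ nodes whose weights vary continuously under any update law. Suppose that on $I$ we have $\|e_t\|\leq\delta$ with $0<\delta\leq\rho$, that $\max_\Dc|\hat f_t-\hat f_\tau|\leq\mu$, and that $t\mapsto(\hat f_\tau-f^*)(x_t)$ is $L$-Lipschitz. Then, with $c_B=(2+\|A_r\|)/\|B\|$,
\[
\max_\Bc|\hat f_\tau-F|\leq K\big(\mu+(L+c_B)\sqrt\delta\,\big)+(K+1)\eps .
\]
\end{enumerate}
\end{theorem}

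\begin{proof}
For the first part, let $W_t=e_t^\top P_xe_t$ and $\bar F=\max_\Dc|F|$. While $\|e_t\|\leq1$ we have $x_t\in\Dc$, and
\[
\dot W_t=-\|e_t\|^2-2k(B^\top P_xe_t)^2+2(B^\top P_xe_t)F(x_t)\leq-\frac{W_t}{\|P_x\|}+\frac{\bar F^2}{2k}.
\]
Since $W_0=0$, this gives $\|e_t\|^2\leq\lambda\bar F^2/(2k)<\rho^2$ for all $t$. Now apply \eqref{eq:sup} to $\hat f-f^*\in\Fc_{2N}$.

For the second part, $\dot e_t=A_re_t-B(\hat f_t-F)(x_t)$. Integrate this over any subinterval of $I$ of length $\sqrt\delta\leq1$. The average of $(\hat f_t-F)(x_t)$ there has magnitude at most $c_B\sqrt\delta$. Hence $|(\hat f_\tau-f^*)(x_t)|\leq\mu+\eps+(L+c_B)\sqrt\delta$ on $I$, and \eqref{eq:sup} applies again.
\end{proof}

The first part shows that one closed-loop window certifies a model on all of $\Bc$. The second shows that tracking implies learning. If an update law keeps the weights bounded and drives both $e_t$ and the weight rates to zero, then
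\[
\limsup_{t\to\infty}\ \max_\Bc|\hat f_t-F|\leq(K+1)\eps ,
\]
whether or not it adapts the hidden layer. When $F$ is itself a network with $N$ nodes, the estimate converges to $F$ uniformly on $\Bc$. Otherwise the bound is informative when $\eps$ is small compared with $1/K$.

\section{Conclusion}\label{sec:conclusion}

We gave a crossing criterion under which a trajectory bounds every single hidden-layer step or ReLU network of a given width on a ball, uniformly in the weights. One bounded reference input meets the criterion for all widths, with polynomial windows and constants. The shortest possible window grows at least like $\log N$ and at most like $N^2\log^2N$, and its true order is open. It also remains to find an efficient update law for the hidden weights that is guaranteed to meet the hypotheses of Theorem~\ref{thm:mrac}.

\appendix

\section{Proofs of Theorem \ref{thm:criterion} and Its Corollaries}\label{app:criterion}

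\subsection{Setup}

Since $h\leq1/4$, we have $Q\geq64NR$. Fix $f\in\Fc_N$, and put
\[
M_\infty=\sup_{t\in I}|f(x_t)|,\qquad M_2=\Big(V\int_If(x_t)^2\dt\Big)^{1/2},\qquad M(\gamma)=\min\{M_\infty,M_2/\sqrt\gamma\}.
\]
If $x_t$ is not assumed Lipschitz, set $M_2=\infty$. Note that $M(\gamma)\leq M(1)/\sqrt\gamma$ for $\gamma\leq1$.

We only evaluate $f$ off its hyperplanes, where $g\,\sigma_s(\ell)=g-g\,\sigma_s(-\ell)$. We may therefore reverse the sign of any $\ell_i$ together with that of its jump, changing $g_0$ accordingly. By merging terms we may also assume that the hyperplanes are distinct. There are then at most $N$ of them.

For a hyperplane $H=\{\ell=0\}$ with normal $w$, let $\pi$ be the orthogonal projection onto $H$. Any affine $g$ can be written as $g=(w^\top\nabla g)\ell+g\circ\pi$. For $0<\gamma\leq1$ define the norm
\[
|g|_{H,\gamma}=\gamma\,|w^\top\nabla g|+\|g\circ\pi\|.
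\]
It measures $g$ on a slab of width $\gamma$ about $H$. If $\|\ell\|\leq2$, then
\begin{equation}\label{eq:norms}
\|g\|\leq2\,|g|_{H,\gamma}/\gamma .
\end{equation}

\subsection{One Gate}

Let $H$ meet $\Bc_2$. The nonempty sets $\pi(H'\cap H'')$, for distinct $H',H''\in\{H,H_1,\dots,H_N\}$, are affine subspaces of $H$ of dimension at most $n-2$. There are at most $N(N+1)/2\leq N^2$ of them. Richness gives a gate whose ball misses all of them. We call it a \emph{clear} gate, and let $D$ be the intersection of its ball with $H$.

If $w_j^\top w=0$, then $H_j=\pi^{-1}(H\cap H_j)$, so $H_j$ misses $\pi^{-1}(D)$. Every other $H_j$ is the zero set of
\[
m_j=\ell_j/(w_j^\top w)=\ell-\beta_j ,
\]
where $\beta_j$ is affine and $\beta_j=\beta_j\circ\pi$. Call such a hyperplane a \emph{graph}, with \emph{height} $z_j=\beta_j(q)$. We count $H$ itself as a graph, with $\beta=0$ and height $0$.

For two distinct graphs, $\beta_i-\beta_j$ has no zero in $D$. Hence $z_i\neq z_j$, and
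\begin{equation}\label{eq:grad}
\|\nabla(\beta_i-\beta_j)\|\leq\frac{|z_i-z_j|}{\eta},\qquad
\frac12\leq\frac{\beta_i(x)-\beta_j(x)}{z_i-z_j}\leq\frac32\quad\text{if }\|\pi x-q\|\leq\frac\eta2 .
\end{equation}
Since $\|q\|\leq R$ and $4h\leq\eta\leq1$, we also get
\begin{equation}\label{eq:coef}
\|\beta_i-\beta_j\|\leq\Big(\frac1\eta+1+\frac R\eta\Big)|z_i-z_j|\leq\frac Rh\,|z_i-z_j|.
\end{equation}

\begin{lemma}\label{lem:slice}
Let $0<\gamma\leq1/Q$ and $\delta=\gamma/Q$. In a clear gate, suppose that a graph has height $|z_i|\leq Q\gamma h/2$, and that no height lies in $(z_i,z_i+2\delta)$. Then the convex set
\[
\Omega=\{x:\ \|\pi x-q\|\leq\eta/2,\ \ 0<m_i(x)<\delta\}
\]
misses every $H_j$, and the affine function $g$ that equals $f$ on $\Omega$ satisfies $|g|_{H,\gamma}\leq Q^4M(\gamma)$. The symmetric statement holds below the graph.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:grad}. Write $g=a\,m_i+\bar g$, where $a=w^\top\nabla g$ and $\bar g=\bar g\circ\pi$. Choose $p\in P$ to maximize $|\bar g(p)|$, and call the maximum $\mu$. Condition (G2) gives $4\zeta\|\nabla\bar g\|\leq2\mu$. Consequently
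\begin{equation}\label{eq:pass}
\mu/2\leq|\bar g(x_t)|\leq3\mu/2\qquad\text{on the pass at }p,
\end{equation}
and $\|\bar g\|\leq\mu+(1+R)\|\nabla\bar g\|\leq2R\mu/h$.

We have $g\circ\pi=\bar g-a\beta_i$. Comparing the graph with $H$ in \eqref{eq:coef} gives $\|\beta_i\|\leq RQ\gamma/2$. So with $S=\max\{|a|\delta,6\mu\}$,
\begin{equation}\label{eq:gS}
|g|_{H,\gamma}\leq\gamma|a|(1+RQ/2)+2R\mu/h\leq2RQ^2S .
\end{equation}

On the pass at $p$ we have $\|\pi x_t-q\|\leq\eta/2$. Since $|z_i|\leq h/2$, \eqref{eq:grad} gives $|\beta_i(x_t)|\leq3h/4$ there, and also $\|\nabla m_i\|\leq2$. By (G1), $m_i(x_t)$ takes every value in $[-h/4,h/4]$, and this interval contains $(0,\delta)$. We now use \eqref{eq:pass} in two cases.
\begin{itemize}
\item If $|a|\delta\geq6\mu$, then $|f(x_t)|\geq S/2-S/4$ whenever $\delta/2<m_i(x_t)<\delta$ on the pass.
\item If $|a|\delta<6\mu$, then $|f(x_t)|\geq\mu/2-\mu/4=S/24$ whenever $0<m_i(x_t)<\delta/24$ on the pass.
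\end{itemize}
In both cases $M_\infty\geq S/24$. If $x_t$ is $V$-Lipschitz, it spends time at least $\delta/(48V)$ in the stated range, so $M_2^2\geq(S/24)^2\gamma/(48Q)$. Thus $S\leq24QM(\gamma)$. The lemma follows from \eqref{eq:gS} and $48R\leq Q$. Replacing $\ell$ by $-\ell$ gives the symmetric statement.
\end{proof}

\subsection{Clusters}

For $0<\gamma\leq1/Q$, join two indices when $d(i,j)<\gamma$, and call the connected components \emph{$\gamma$-clusters}. A \emph{cluster} is a $\gamma$-cluster for some such $\gamma$. Any two clusters are nested or disjoint, so there are fewer than $2N$. Every singleton is a cluster. The \emph{scale} of a cluster is
\[
\gamma_C=\min\Big\{1/Q,\ \min_{i\in C,\,j\notin C}d(i,j)\Big\},
\]
where an empty minimum is infinite. A $\gamma$-cluster $C$ has $\gamma\leq\gamma_C$ and diameter at most $N\gamma\leq N\gamma_C\leq1/64$. We can thus choose the signs within each $(1/Q)$-cluster so that $d(i,j)=\|\ell_i-\ell_j\|$ there.

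Call a cluster \emph{relevant} if it lies in a $(1/Q)$-cluster that contains a hyperplane meeting $\Bc$. The hyperplanes of a relevant cluster meet $\Bc_2$ and have $\|\ell_i\|\leq2$. For each relevant $C$, choose one of them, $H_C=\{\ell_C=0\}$, and put
\[
J_C=\sum_{i\in C}g_i,\qquad |\cdot|_C=|\cdot|_{H_C,\gamma_C}.
\]

\begin{lemma}\label{lem:cluster}
Every relevant cluster satisfies $|J_C|_C\leq Q^5M(\gamma_C)$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_C$ and take a clear gate in $H=H_C$. For $i\in C$ we have $\|\ell_i-\ell_C\|\leq N\gamma$. Hence $w_i^\top w\geq1/2$ and $|\ell_i(q)|\leq2NR\gamma$. So $H_i$ is a graph, and $|z_i|\leq4NR\gamma\leq Q\gamma h/2$.

Now let $H_j$ be a graph with $j\notin C$. Put $\nu_i=\|\nabla m_i\|$ and $\nu_j=\|\nabla m_j\|$, both of which are at least $1$. Then $\ell_i=m_i/\nu_i$ and $\pm\ell_j=m_j/\nu_j$. By \eqref{eq:coef},
\[
\gamma\leq d(i,j)\leq\Big\|\frac{m_j-m_i}{\nu_j}+\frac{\nu_i-\nu_j}{\nu_j}\,\ell_i\Big\|\leq3\|m_i-m_j\|\leq\frac{3R}h|z_i-z_j| .
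\]
Thus $|z_i-z_j|\geq2\gamma/Q$.

The line $z\mapsto q+zw$ meets exactly the graphs, at their distinct heights. In the ordered list of all heights, split those of $C$ into maximal consecutive runs. Crossing a run upward activates exactly its members, because $w_i^\top w>0$ for $i\in C$. Hence $J_C$ is the sum over the runs of $g^+-g^-$, where $g^+$ and $g^-$ are the affine pieces of $f$ just above and just below the run. By the previous two paragraphs, Lemma~\ref{lem:slice} applies to each of these pieces. There are at most $2N\leq Q$ of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}

Let $x\in\Bc$ lie on none of the hyperplanes. Let $\Cc(x)$ be the family of maximal relevant clusters all of whose members satisfy $\ell_i(x)>0$. Since singletons are clusters, this family partitions the active indices that belong to relevant clusters. The remaining indices have constant activation on $\Bc$. So there is an affine function $g_*$, independent of $x$, such that the affine piece of $f$ at $x$ is
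\begin{equation}\label{eq:decomp}
g_*+\sum_{C\in\Cc(x)}J_C .
\end{equation}
We claim that
\begin{equation}\label{eq:slab}
|\ell_C(x)|\leq3Q\gamma_C\qquad\text{for all }C\in\Cc(x).
\end{equation}
If $\gamma_C=1/Q$, this holds because $|\ell_C|\leq3$ on $\Bc$. Otherwise, join indices at distance at most $\gamma_C$. The component containing $C$ is a strictly larger relevant cluster, of diameter at most $N\gamma_C$. By maximality it contains some $j$ with $\ell_j(x)<0$. Then $0<\ell_C(x)\leq\ell_C(x)-\ell_j(x)\leq\sqrt2N\gamma_C$, which proves the claim.

By \eqref{eq:slab} and Lemma~\ref{lem:cluster},
\begin{equation}\label{eq:Jx}
|J_C(x)|\leq3Q|J_C|_C\leq3Q^6M(\gamma_C)\qquad\text{for all }C\in\Cc(x).
\end{equation}

It remains to bound $g_*$. Take a hyperplane $H$ through the origin, and a clear gate in $H$ whose ball lies in $\Bc$. Let $\gamma=1/Q$ and $\delta=Q^{-2}$. There are at most $N+1$ heights, one of them is $0$, and $2(N+1)\delta\leq h/2$. So some height $z_i\in[0,h/2]$ has no height in $(z_i,z_i+2\delta)$. By Lemma~\ref{lem:slice} and \eqref{eq:norms}, the affine piece $g$ on the corresponding set $\Omega$ has $\|g\|\leq Q^6M(1)$.

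The point $y=q+(z_i+\delta/2)w$ lies in $\Bc$, and the open ball of radius $\delta/4$ about it lies in $\Omega$. Hence $|\ell_j(y)|\geq1/(4Q^2)$ for all $j$. By \eqref{eq:slab}, every $C\in\Cc(y)$ has $\gamma_C\geq Q^{-4}$. Lemma~\ref{lem:cluster} and \eqref{eq:norms} then give
\[
\|J_C\|\leq2\gamma_C^{-3/2}Q^5M(1)\leq2Q^{11}M(1).
\]
Using \eqref{eq:decomp} at $y$, we get $\|g_*\|\leq(2N+1)Q^{11}M(1)$. Hence $|g_*|\leq Q^{12}M(1)$ on $\Bc$.

Combining this with \eqref{eq:decomp}--\eqref{eq:Jx}, for almost every $x\in\Bc$,
\[
|f(x)|\leq Q^{12}M(1)+3Q^6\sum_{C\text{ relevant}}M(\gamma_C)\,\mathbf 1\big[|\ell_C(x)|\leq3Q\gamma_C\big].
\]
Since $M(\gamma)\leq M_\infty$, this gives $\|f\|_{L^\infty}\leq(Q^{12}+6NQ^6)M_\infty\leq Q^{13}M_\infty$. The slab belonging to $C$ has probability at most $6\sqrt n\,Q\gamma_C$, and $M(\gamma_C)\leq M_2/\sqrt{\gamma_C}$. Therefore
\[
\|f\|_{L^2}\leq\big(Q^{12}+6NQ^6(6\sqrt n\,Q)^{1/2}\big)M_2\leq n^{1/4}Q^{13}M_2 .
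\]
This proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:PE}}

Take $f=v^\top\phi^s$, $v^\top\phi^r$ or $v^\top\psi$. Every singleton $C=\{i\}$ is relevant and has $\gamma_C\geq\Delta/Q$. For steps, $|J_C|_C=|v_i|$, so Lemma~\ref{lem:cluster} gives $v_i^2\leq Q^{11}M_2^2/\Delta$. In the other two cases $\|v\|^2\leq\sum_{i\geq1}\|g_i\|^2$, and Lemma~\ref{lem:cluster} with \eqref{eq:norms} gives $\|g_i\|^2\leq4Q^{13}M_2^2/\Delta^3$. Sum over $i$ and use $4N\leq Q$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:weights}}

Apply the preceding construction to $f-\hat f\in\Fc_{2N}$. Its $(\Delta/Q)$-clusters have diameter less than $\Delta$. So the hyperplanes of $f$ lie in $N$ distinct such clusters $C_1,\dots,C_N$, all of them relevant. Lemma~\ref{lem:cluster} and \eqref{eq:norms} give $\|J_{C_i}\|\leq2(Q/\Delta)^{3/2}Q^5M_2\leq\eps$.

If no node of $\hat f$ had its hyperplane in $C_i$, then $\|J_{C_i}\|=\|a_i\ell_i\|>\eps$, a contradiction. As $\hat f$ has $N$ nodes, each $C_i$ carries exactly one, which we number $i$. Then $J_{C_i}=\pm a_i\ell_i\pm\hat a_i\hat\ell_i$ for some choice of signs. \hfill$\blacksquare$

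\section{Proof of Theorem \ref{thm:input}}\label{app:input}

We first fix $N$. Put $\Lambda=nN\kappa\geq4$, and let $c_1,c_2,\dots$ denote absolute constants.

\subsection{Arcs in Robust General Position}

Let $m=4n+4$. For each $k\in[n]$, draw $m(N^2+1)$ arcs \emph{of type $k$},
\[
\xi_t=\chi_t(-4\sqrt n\,\mathbf e_k,\,4\sqrt n\,\mathbf e_k)+E_ty,\qquad t\in[0,1],
\]
where the vectors $y$ are independent and uniform in $\Bc_{1/\kappa}$. There are at most $\Lambda^3$ arcs in all. Each is a trajectory of the reference system. The arc and its first two derivatives are bounded by $8\kappa\sqrt n+1\leq R-2$.

Let $0<s\leq1$. An arc is \emph{$s$-bad} for an affine subspace $Z$ of dimension $n-2$ if $\operatorname{dist}(\xi_t,Z)\leq s$ for some $t$. It is \emph{$s$-bad} for a hyperplane $H$ if $|\ell(\xi_t)|\leq s^2$ and $|w^\top\dot\xi_t|\leq s$ for some $t$.

\begin{lemma}\label{lem:arcs}
With $s=\Lambda^{-c_3}$, the arcs can be chosen so that fewer than $m$ of them are $s$-bad for any one $Z$ or $H$.
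\end{lemma}

\begin{proof}
Fix $Z$ or $H$, and for now let $s\in(0,1]$ be arbitrary. Round a bad time down to a multiple $t'$ of $s$. There are at most $2/s$ possible values of $t'$. At that time, $\operatorname{dist}(\xi_{t'},Z)\leq(1+R)s$ in the first case. In the second, Taylor's theorem gives $|\ell(\xi_{t'})|\leq(2+R)s^2$.

Recall that $\|E_{t'}^{-1}\|\leq\kappa$ and that $\kappa y$ is uniform in $\Bc$. For fixed $t'$, the first event puts $\kappa y$ within $\kappa^2(1+R)s$ of a fixed affine subspace of codimension two. The second puts it within $\kappa^2(2+R)s^2$ of a fixed hyperplane. By the marginal density bounds, each has probability at most $s^2$ times a fixed power of $\Lambda$. So one arc is $s$-bad with probability at most $\Lambda^{c_1}s$.

Only subspaces and hyperplanes that meet $\Bc_R$ can have bad arcs. Describe $Z$ by two affine functions with orthonormal gradients, which have $2n+2$ coefficients, and take a net of these descriptions with accuracy $s/(4R)$. For $H$, which has $n+1$ coefficients, take a net with accuracy $s^2/(4R)$. The two nets together can be chosen with at most $(\Lambda^{c_2}/s)^{2n+2}$ members. If $s\leq1/2$, an arc that is $s$-bad for $Z$ or $H$ is $2s$-bad for the nearest member of the net.

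By independence, the probability that some member has $m$ arcs that are $2s$-bad is at most
\[
(\Lambda^{c_2}/s)^{2n+2}\,(2\Lambda^{c_1+3}s)^{4n+4}=\big(4\Lambda^{2c_1+c_2+6}s\big)^{2n+2}.
\]
This is less than $1$ for $s=\Lambda^{-c_3}$ with $c_3$ large enough.
\end{proof}

\subsection{From Arcs to Gates}

Fix such arcs and this value of $s$. For each arc $\xi$ define $\xi^0=\xi$ and the companions
\[
\xi^j_t=\xi_t+\eps E_t\mathbf e_j,\qquad j\in[n],
\]
where $0<\eps\leq1/\kappa$ will be chosen below. The companions are trajectories with the same input as $\xi$, and they lie in $\Bc_R$.

Let $H$ meet $\Bc_2$, and take at most $N^2$ subspaces as in the definition of richness. Enlarge each to dimension $n-2$. Choose $k$ with $|w^\top\mathbf e_k|\geq1/\sqrt n$. By Lemma~\ref{lem:arcs}, some arc $\xi$ of type $k$ is bad neither for $H$ nor for any of the subspaces.

The numbers $\ell(\xi_0)$ and $\ell(\xi_1)$ have opposite signs and magnitude at least $4-2-1=1$. So the arc meets $H$ at a point $q=\xi_{t_0}$ with $1/R\leq t_0\leq1-1/R$. Its velocity $v=\dot\xi_{t_0}$ satisfies $|w^\top v|>s$. The open ball of radius $\eta=s$ about $q$ misses the subspaces and lies in $\Bc_R$.

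Let $\Pi=I_n-vw^\top/(w^\top v)$, the projection onto $w^\perp$ along $v$. With $a_0=0$ and $a_j=E_{t_0}\mathbf e_j$ for $j\in[n]$, define
\[
p_j=q+\eps\Pi a_j\in H,\qquad t_j=t_0-\eps\frac{w^\top a_j}{w^\top v},\qquad
\zeta=\frac{\eps}{4\kappa\sqrt n},\qquad h=\frac{s\zeta}{6R}.
\]
For a unit vector $u\perp w$ we have $u^\top\Pi u=1$. Hence $\|\Pi^\top u\|\geq1$ and $\|E_{t_0}^\top\Pi^\top u\|\geq1/\kappa$. So some $j$ has $|u^\top(p_j-p_0)|\geq\eps/(\kappa\sqrt n)=4\zeta$. This is (G2) for $P=\{p_0,\dots,p_n\}$.

Let $|\theta|\leq\zeta/(2R)$. We have $\|p_j-q\|\leq\Lambda^{c_4}\eps$ and $|t_j+\theta-t_0|\leq\Lambda^{c_4}\eps$. When $t_j+\theta\in[0,1]$, Taylor's theorem gives
\[
\|\xi^j_{t_j+\theta}-p_j-\theta v\|\leq\Lambda^{c_4}\eps^2 .
\]
The ratio $h/\eps$ does not depend on $\eps$ and is at least a fixed negative power of $\Lambda$. We can therefore choose $\eps=\Lambda^{-c_5}$ so that all these times lie in $[0,1]$, the Taylor error is at most $h$, and both $\zeta$ and $\|p_j-q\|$ are at most $\eta/4$. This choice does not depend on $H$ or on the subspaces.

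Now consider a continuous path within distance $h$ of $\xi^j$. At the times $t_j+\theta$ it stays within $\zeta/2+2h\leq\zeta$ of $p_j$. At the two extreme values of $\theta$, the numbers $\ell(p_j+\theta v)$ have opposite signs and magnitude at least $3h$. So $\ell$ takes both values $\pm h$ along the path, which is (G1). We have shown that a trajectory which follows every arc and companion within distance $h$ has the required gate in $\Bc_R$.

Finally, add a copy of every arc and companion scaled by $1/R$. By linearity these are also trajectories. If $0\in H$, apply the argument above to the subspaces dilated by $R$, and scale back. This gives a gate of depth $h/R$ whose ball lies in $\Bc$, with tolerance $h/R$.

We now have a list of $O(n^3N^2)$ arcs in $\Bc_R$. Any continuous trajectory that follows each of them within distance $\Lambda^{-c_6}$, on unit subintervals of $I$, is $(N,\Lambda^{-c_6},R)$-rich on $I$.

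\subsection{One Input for All Widths}

For each $k\geq1$, take the list constructed for width $2^k$. Divide time into slots $[2i-2,2i]$, $i\geq1$. With $j=\lfloor\log_2k\rfloor$, assign to list $k$ the slots
\[
i\equiv2^j(2k+1)\pmod{2^{2j+1}}.
\]
These progressions partition the positive integers. Indeed, the power of two dividing $i$ determines $j$, and the odd part of $i$ then determines $k$ modulo $2^j$. The progression for list $k$ has spacing at most $2k^2$.

Each list runs cyclically through its arcs in its own slots. In the first half of a slot, steer to the start of the next arc. In the second half, follow that arc. The input always has the form \eqref{eq:steer} with $\|a\|,\|a'\|\leq R$, so it is bounded and piecewise continuous. The state and its derivative are bounded by $2\kappa R$.

Given $N$, let $k=\lfloor\log_2N\rfloor+1$, so that $N<2^k\leq2N$. For $c$ large enough, every window of length $T_N$ contains a full cycle of list $k$, and $\rho_N\leq(n2^k\kappa)^{-c_6}$. This proves richness. The remaining claims follow from Theorem~\ref{thm:criterion}. \hfill$\blacksquare$

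\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}

Let $\omega(z)=\sigma_r(z+1)-2\sigma_r(z)+\sigma_r(z-1)$ be the hat function.

\emph{Part 1.} We adapt the subset-sum construction used for projections of point sets in \cite{matousek,dym}. Put $k=\lfloor\log_2(N/3)\rfloor$. Suppose that a hyperplane $H$ meets the interior of $\Bc$ and contains at most $(n-1)k$ points of $X$. Any $n-1$ points lie in a proper affine subspace of $H$. So there are nonzero affine functions $a_j=a_j\circ\pi$, $j\in[k]$, such that every point of $X\cap H$ is a zero of one of them. Define
\[
f_\eps(x)=\sum_{S\subset[k]}(-1)^{|S|}\,\omega\Big(\frac{\ell(x)}\eps+\sum_{j\in S}a_j(x)\Big).
\]
This network has at most $3\cdot2^k\leq N$ nodes. On $X$ it vanishes unless $|\ell(x)|=O(\eps)$. Pairing $S$ with $S\cup\{j\}$ shows that $|f_\eps|\leq2^k|a_j|$ for each $j$. By compactness, $\max_X|f_\eps|\to0$ as $\eps\to0$. This includes the case $k=0$, in which $X\cap H$ is empty.

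Choose $q\in H$ in the interior of $\Bc$ with all $a_j(q)\neq0$. The function $z\mapsto f_\eps(q+\eps zw)$ does not depend on $\eps$. It is not identically zero, because exactly one $S$ maximizes $\sum_{j\in S}a_j(q)$. So $\max_\Bc|f_\eps|$ stays bounded away from zero, a contradiction.

Thus every hyperplane meeting the interior of $\Bc$ contains more than $(n-1)k$ points of $X$. In particular, $X$ is infinite. For a curve with image $X$, each coordinate takes every value in $(-1,1)$ at least $(n-1)k$ times. The total variation of a continuous function is the integral of its number of preimages (Banach's indicatrix theorem), so each coordinate has variation at least $2(n-1)k$. The sum of the $n$ variations is at most $\sqrt n$ times the length, which gives the bound.

\emph{Part 2.} Take $p\in\Bc\setminus X$, and $\lfloor N/3\rfloor$ unit vectors $w_i$ of which any $n$ are linearly independent. The network $\sum_i\omega(w_i^\top(x-p)/\eps)$ equals $\lfloor N/3\rfloor$ at $p$. A point where $n$ terms are nonzero is within $O(\eps)$ of $p$. So for small $\eps$, the network is at most $n-1$ on $X$.

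\emph{Part 3.} With the same $p$ and small $\eps$, use $\sigma_r(\eps-\|x-p\|_1)$. The norm $\|x-p\|_1$ is a sum of $2n$ ReLUs.

\emph{Excitation levels.} The region $-1<\mathbf e_1^\top x\leq1$ contains $\lfloor1/\Delta\rfloor\geq1/(2\Delta)$ disjoint slabs of the form $b<\mathbf e_1^\top x\leq b+2\Delta$. During $[0,T]$, the trajectory spends time at most $2T\Delta$ in one of them. For that $b$, let $\ell_i(x)=\mathbf e_1^\top x-b-(i-1)\Delta$ for $i=1,2,3$. This layer is $\Delta$-separated.

For $v=(1,0,-1)$, the function $v^\top\phi^s$ is the indicator of the slab, so $\alpha\leq T\Delta$. For $v=(1,-2,1)$, the function $v^\top\phi^r$ vanishes outside the slab and is bounded by $\Delta$, so $\alpha\leq T\Delta^3$. The same function is a linear combination of the entries of $\psi$, with a coefficient vector of norm at least $\|v\|$. This gives the bound for $\psi$. \hfill$\blacksquare$

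\end{document}
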